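# Vertex Separators and Hypergraph Bisection: An $O(n^{1/4+\varepsilon})$ Approximation with Exact Balance

Claude

*Autonomous unpublished manuscript*

**Abstract**

The vertex separator problem asks for a cheapest set of vertices whose deletion splits an $n$-vertex graph into two nonempty, mutually nonadjacent shores of at most $b$ vertices each. For every fixed $\varepsilon>0$ we give a randomized polynomial-time $O(n^{1/4+\varepsilon})$-approximation algorithm. It allows arbitrary nonnegative costs and any $b$, and it does not relax the size bound.

We obtain the same ratio for minimum bisection of an $n$-node hypergraph whose hyperedges have arbitrary sizes and nonnegative costs. This improves the $\tilde O(\sqrt n)$ ratio of Räcke, Schwartz and Stotz. If the Hypergraph Dense versus Random conjecture holds for randomized algorithms, the exponent $1/4$ is best possible for both problems. The main step is a method for reaching a prescribed size exactly, which combines an exchange argument for small parts of a solution with a random grouping of its large parts.

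## 1 Introduction

A *separator* of a graph is a set of vertices whose deletion leaves two nonempty sets, its *shores*, with no edge between them. We study the vertex separator problem (VSP) in the form considered by Balas and de Souza [1].

INSTANCE: A graph $G$ on $n$ vertices, nonnegative rational vertex costs $c$, and an integer $b$.

PROBLEM: Among the separators $C$ whose shores $A,B$ satisfy $|A|,|B|\le b$, find one of least cost.

Balas and de Souza investigated the associated polytope and built a branch-and-cut algorithm on their results [1, 8]. The problem is $\mathcal{NP}$-hard [5]. We ask how close to its optimum one can come in polynomial time.

The answer depends on whether the size bound is enforced. Feige, Hajiaghayi and Lee [10] obtain a ratio of $O(\sqrt{\log n})$ when the output may be less balanced than the solution it is compared with. For edge cuts in graphs such a relaxation matters little, since Räcke [13] approximates minimum bisection within $O(\log n)$. Vertex cuts behave like cuts in hypergraphs, where the situation is different. Räcke, Schwartz and Stotz [14] gave an $\tilde O(\sqrt n)$ approximation for minimum hypergraph bisection, and showed that the Dense versus Random conjecture of [6] excludes $O(n^{1/4-\varepsilon})$. We know of no published exponent below $1/2$ for either that problem or the VSP. For general submodular functions given by an oracle, the exponent $1/2$ cannot be improved [16].

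We close this gap by giving randomized $O(n^{1/4+\varepsilon})$ approximations for both problems.

The lower bound comes from Minimum $k$-Union, the problem of choosing $k$ out of $m$ sets with the smallest union. Chlamtáč, Dinitz and Makarychev [6] approximate it within $O(m^{1/4+\varepsilon})$. Two difficulties separate it from our problems. A cut does not come with a list of sets from which to choose. Moreover, a subset of a set with a cheap boundary may have an expensive boundary, so a solution of the wrong size cannot simply be trimmed.

Our method rests on three facts that meet at $\alpha=n^{1/4}$. First, we can afford to pay separately for about $\alpha$ parts of the solution. Second, parts with at most $\alpha$ nodes can be exchanged for parts found by the algorithm, with no change in total size, until only about $\alpha$ of them remain. Third, there are at most $\alpha^3$ candidate parts with more than $\alpha$ nodes. These can be grouped at random, at a loss of about $\alpha$, so that dynamic programming applies.

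We use the following notation. For a hypergraph $H=(V,E)$ and $Q\subseteq V$, let $E[Q]$ be the set of hyperedges contained in $Q$, and let $H[Q]=(Q,E[Q])$. For $X\subseteq V$, let $\delta_Q(X)$ be the set of hyperedges of $E[Q]$ that meet both $X$ and $Q\setminus X$, and put $\delta(X)=\delta_V(X)$. Parallel hyperedges are allowed. For a vector $x$ we write $x(S)=\sum_{i\in S}x(i)$. A *dyadic class* is an interval $(2^{j-1},2^j]$.

The paper is organized as follows. Section 2 states the main theorem and derives the two approximation results from it. Section 3 treats an extension of Minimum $k$-Union. Section 4 decomposes the hypergraph into candidate parts. Sections 5 and 6 contain the exchange argument and the random grouping, and Section 7 assembles the algorithm. Section 8 records the conditional lower bound for the VSP.

## 2 A Hypergraph Formulation

An *instance* consists of a hypergraph $H=(V,E)$, a set of nodes called *terminals*, rational costs $c(e)\ge0$ on the hyperedges, and rational *tolls* $p(v)\ge0$ on the nodes. We write $\|X\|$ for the number of terminals in $X$. Tolls are included because they arise in our recursion.

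**Theorem 2.1.** *For every fixed $\varepsilon>0$ there is a randomized polynomial-time algorithm with the following property. Given an instance with at most $n$ terminals and at most $n^2$ nodes, and an integer $0\le k\le\|V\|$, it finds with high probability a set $X$ with $\|X\|=k$ such that*
$$c(\delta(X))+p(X)\le O(n^{\varepsilon})\,\big(n^{1/4}c(\delta(Z))+p(Z)\big)$$
*for every $Z$ with $\|Z\|=k$.*

Making every node a terminal and every toll zero gives the first application.

**Corollary 2.2.** *For every fixed $\varepsilon>0$, minimum bisection of an $n$-node hypergraph with nonnegative costs has a randomized polynomial-time $O(n^{1/4+\varepsilon})$ approximation. The same holds when any other size is prescribed for one side.*

**Corollary 2.3.** *For every fixed $\varepsilon>0$, feasible instances of the VSP with nonnegative costs have a randomized polynomial-time $O(n^{1/4+\varepsilon})$ approximation.*

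*Proof.* Let $C^*$ be optimal, with shores $A^*,B^*$. By trying all pairs we may assume that we know $a\in A^*$ and $a'\in B^*$. Let $C_0$ consist of the $\max\{0,n-2b\}$ cheapest vertices other than $a,a'$. Since $|C^*|\ge n-2b$, we have $c(C_0)\le c(C^*)$. The graph $G'=G-C_0$ has $n'\le2b$ vertices.

Form a hypergraph with a terminal for each vertex of $G'$ and a nonterminal node for each edge. For each vertex $v$, let the hyperedge $e_v$ consist of $v$ and its incident edges, and give it cost $c(v)$. Add $n$ new terminals to $e_a$. Make the costs of $e_a,e_{a'}$ and the toll of $a'$ prohibitively large. All other tolls are zero.

By enumeration we may assume that we know $k=\max\{|A^*\setminus C_0|,\,n'-b\}$. It satisfies $k\le b$ and $k\le n'-|B^*\setminus C_0|$. Let $Z$ be the union of the $e_v$ with $v\in A^*\setminus C_0$, together with enough vertices of $C^*\setminus C_0$ to make $\|Z\|=k+n$. Then $p(Z)=0$ and $c(\delta(Z))\le c(C^*)$.

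Apply Theorem 2.1 with target $k+n$, and put $A=\{v:e_v\subseteq X\}$ and $B=\{v:e_v\cap X=\emptyset\}$. No edge joins $A$ to $B$. The prohibitive costs and the target force $a\in A$ and $a'\in B$. Also $|A|\le k\le b$ and $|B|\le n'-k\le b$. The remaining vertices of $G$ cost $c(C_0)+c(\delta(X))$. □

We adopt some conventions for the proof of Theorem 2.1. Fix a large integer $L$. After enlarging $n$ by a factor depending only on $L$, we may assume that
$$n=\alpha^4,\qquad \alpha=K^L,$$
where $K$ is a power of two. The symbols $\tilde O$ and $\tilde\Omega$ hide powers of $\log n$ and constants depending on $L$. We take $K$ large enough to exceed every such factor that occurs. We write $x\lesssim y$ if $x\le K^Cy$ for an absolute constant $C$, independent of $L$. A loss of this kind is $O(n^\varepsilon)$ when $L$ is large.

To *guess* a quantity means to try all of its polynomially many values. Guesses are nested only to a depth depending on $L$. The output of each randomized routine can be checked or evaluated, so repetition makes its failure probability exponentially small. We assume throughout that this is done. Apart from sparsest cut, each minimization over sets that the algorithm performs has a submodular objective, and so takes polynomial time [15].

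Define
$$\operatorname{cost}(X)=c(\delta(X))+p(X),\qquad \operatorname{val}(X)=\alpha\,c(\delta(X))+p(X).$$
For $\Lambda\ge1$, to *$\Lambda$-solve* a target $k$ is to find $X$ with $\|X\|=k$ and $\operatorname{cost}(X)\le\Lambda\operatorname{val}(Z)$ for all $Z$ with $\|Z\|=k$. We must show that $\Lambda\lesssim1$ is attainable.

## 3 Small Unions with Submodular Penalties

In this section $E$ is any finite set of *elements* with costs $c\ge0$. There are at most $n$ *items*. Each item $y$ has a *penalty* $h_y:2^E\to\mathbb Q_{\ge0}$ that is nonincreasing, submodular and computable in polynomial time. One should think of $h_y(U)$ as the cost of using $y$ once the elements of $U$ have been paid for.

**Theorem 3.1.** *Let $t\ge1$ be given. Suppose there are a set $O$ of $t$ items and a set $U^*\subseteq E$ with $c(U^*)\le1$ and $\sum_{y\in O}h_y(U^*)\le\alpha$. Then in randomized polynomial time one can find a set $W$ of at least $t/4$ items and a set $U\subseteq E$ with*
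$$c(U)+\sum_{y\in W}h_y(U)\le K^2\alpha .$$

Minimum $k$-Union corresponds to penalties that are prohibitive unless $U$ contains a given set. The hair and backbone steps below come from [2, 6], and paying in advance for popular elements comes from [6]. Since we need general penalties, we give a complete proof.

Multiply all costs and penalties by $u:=t/(K\alpha)$, so that $c(U^*)\le u$. Put $\eta=2/K$, and call $y\in O$ *good* if $h_y(U^*)\le\eta$. At least $t/2$ items are good. A set $W$ of items is *$\rho$-cheap* if $1\le|W|\le t$ and it comes with a set $U$ such that $c(U)+\sum_{y\in W}h_y(U)\le\rho|W|$.

It suffices to find an $\tilde O(1)$-cheap set whenever at least $t/4$ good items remain. We can then remove cheap sets until at least $t/4$ items have been removed. Their total cost is $\tilde O(t)$, which is $\tilde O(K\alpha)$ in the original units.

**Lemma 3.2.** *Given a set $W$ of at most $t$ items, one can find either a $1$-cheap subset of $W$, or vectors $\xi_y\in\mathbb R^E_{\ge0}$, $y\in W$, such that*
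$$\sum_{y\in W}\xi_y\le c,\qquad \xi_y(E)\le1,\qquad \xi_y(U)\ge1-h_y(U)\quad\text{for all }U\subseteq E .$$
*The first outcome occurs if $W$ contains at least $2u$ good items.*

*Proof.* The functions $f_y=\min\{1,h_y\}$ are submodular, because $h_y$ is monotone. Minimize $c(U)+\sum_{y\in W}f_y(U)$. If the minimum is below $|W|$, the items with $f_y(U)<1$ form a $1$-cheap set.

Otherwise $f_y(\emptyset)=1$ for all $y\in W$. Each $r_y(S)=f_y(E\setminus S)-f_y(E)$ is a polymatroid rank function. Let $r=\sum_y r_y$. We use two standard facts [15]. The largest coordinate sum of a vector $x\le c$ in the polymatroid of $r$ is $\min_U\,(c(U)+r(E\setminus U))$, and every base of $r$ is a sum of bases of the $r_y$.

Here the minimum equals $r(E)$. So there are bases $\xi_y$ with $\sum_y\xi_y\le c$, and the ellipsoid method finds them. They satisfy $\xi_y(E)=r_y(E)\le1$ and $\xi_y(U)\ge r_y(E)-r_y(E\setminus U)=1-f_y(U)$.

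In this outcome each good item has $\xi_y(U^*)>1/2$. Since $c(U^*)\le u$, there are fewer than $2u$ good items in $W$. □

**Lemma 3.3.** *Let a collection $\mathcal Y$ contain a set $\Gamma$ of at least $4u$ good items, and let $F\subseteq E$ and $\rho\ge1$. Suppose that, with the costs in $F$ set to zero, we can find a $\rho$-cheap subset of any $\mathcal Y'\subseteq\mathcal Y$ that contains at least half of $\Gamma$. Then with at most $t$ such calls we can find a $(2\rho+c(F)/t)$-cheap subset of $\mathcal Y$ for the original costs.*

*Proof.* Remove cheap subsets one after another. If the number of removed items reaches $t$, it is below $2t$, and any $t$ of them cost at most $2\rho t+c(F)$. If a call fails earlier, the removed items number fewer than $t$ and include at least $2u$ good ones. Apply Lemma 3.2 to them. □

We also need a procedure taken from [7], which we call *sorting with budget $a$*. It receives at most $q$ sets $S_y$, each of cost at most $D_0$. For $D=D_0,D_0/2,\dots$ it does two things. It first *frees*, that is, gives cost zero to, every element lying in more than $qD/a$ unsorted sets. It then places in *class $D$* the unsorted sets whose cost still exceeds $D/2$.

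At stage $D$ all unsorted sets cost at most $D$. Hence the elements freed in that stage have total cost at most $a$. With the costs in force at stage $D$, the sets of class $D$ satisfy
$$D/2<c(S_y)\le D,\quad\text{and each element of positive cost lies in at most }qD/a\text{ of them.}\tag{3.1}$$

*Proof of Theorem 3.1.* For each item let $S_y$ minimize $h_y(S)+\eta\,c(S)/u$. Discard the item if the minimum exceeds $2\eta$. All good items survive, and $c(S_y)\le2u\le n$.

To *trim* $S_y$ is to repeat the following as long as possible. If $c(S_y)>1$ and some $S\subseteq S_y$ satisfies
$$h_y(S)+4\eta\,c(S)/c(S_y)\le h_y(S_y)+2\eta,$$
replace $S_y$ by $S$. A replacement at least halves the cost and raises the penalty by at most $2\eta$. Costs never increase during the search, so $h_y(S_y)\le2\eta(1+\log_2n)\le1/8$ throughout.

For a good item, submodularity gives $h_y(S_y\cap U^*)\le h_y(S_y)+\eta$. Therefore, if $S_y$ is trimmed and $c(S_y)>1$,
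$$h_y(S_y\cap U^*)\le1/4,\qquad c(S_y\cap U^*)\ge c(S_y)/4 .\tag{3.2}$$

The search proceeds in rounds. A round receives $q$ items, among them an unknown set of $\gamma$ good ones, and a power of two $D_0$ bounding the costs of their sets. In the first round $\gamma\ge t/4$ and $D_0=n$. Put $\Phi=t^2\gamma^2/(u^4q)$. We maintain
$$\gamma\ge Ku,\qquad\Phi\ge K^3,\qquad\text{and, after the first round,}\quad\Phi\ge K^2D_0t/u^2 .\tag{3.3}$$
These conditions hold initially, since then $\Phi\ge K^4/16$. We show that each round either finds a cheap set or starts a new round with $\Phi$ multiplied by at least $K$.

*Sorting.* Sort the sets with budget $t$ for $D=D_0,\dots,2$, trimming the unsorted sets after each freeing. The sets left over form a last class. Guess a class with $\tilde\Omega(\gamma)$ good items.

By Lemma 3.3 we may work with the costs in force at its stage, in a subcollection $\mathcal Y'$ of the class that contains $\gamma_1=\tilde\Omega(\gamma)$ good items, where $\gamma_1\ge2u$. If the class is the last one, any single item is $2$-cheap. Otherwise (3.1) holds with $a=t$, and (3.2) holds for good items. Put $\lambda=Dt/u^2$.

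*Pruning.* This step belongs to the analysis only. Let $\mu=\gamma_1/(8u)$. Form a network with

- an arc of capacity $1/4$ from the source to each of the $\gamma_1$ good items $y$;
- an arc of capacity $c(e)$ from $y$ to each $e\in S_y\cap U^*$;
- an arc of capacity $\mu c(e)$ from each $e\in U^*$ to the sink.

Let $\varphi$ be a maximum flow. Let $\Gamma'$ and $E'$ be the items and elements on the source side of a minimum cut. The flow has value at most $\gamma_1/8$, so $|\Gamma'|\ge\gamma_1/2$. Arcs leaving the source side are saturated, and arcs entering it are empty. Thus
$$c\big((S_y\cap U^*)\setminus E'\big)\le\tfrac14\quad(y\in\Gamma'),\qquad\sum_{y\in\Gamma'}\varphi(y,e)=\mu c(e)\quad(e\in E').\tag{3.4}$$
For nonempty $W\subseteq\mathcal Y'$ define $\Phi(W)=t^2|W\cap\Gamma'|^2/(u^4|W|)$. Note that $\Phi(W)\le K^4n^2$.

*Hair step.* By (3.2) and averaging, some $e\in U^*$ of positive cost lies in $S_y$ for at least $|\Gamma'|D/(8u)$ items $y\in\Gamma'$. Guess $e$, and let $W=\{y\in\mathcal Y':e\in S_y\}$. Then $|W|\le qD/t$, and so
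$$\Phi(W)=\tilde\Omega(\Phi\lambda).\tag{3.5}$$

*Backbone step.* While $|W|\le t$, apply Lemma 3.2 to $W$, and stop if it returns a cheap set. Otherwise let $\xi=\sum_y\xi_y$. Select each element $e$ independently with probability $\min\{1,\xi(e)\}$. Let $W'$ consist of the items of $\mathcal Y'$ whose sets contain a selected element, and continue with $W'$ in place of $W$.

By (3.1), $\mathbb E|W'|\le w:=|W|qD/t$. By (3.2) and (3.4), every $y\in W\cap\Gamma'$ has $\xi_y(E')\ge1/2$. For $y\in\Gamma'$ put
$$m_y=\sum_{e\in E',\ c(e)>0}\varphi(y,e)\,\xi(e)/c(e)\le1/4 .$$
Each term is at most $\min\{1,\xi(e)\}$, so $y$ belongs to $W'$ with probability at least $1-\exp(-m_y)\ge m_y/2$. By (3.4), $\sum_ym_y=\mu\,\xi(E')$. Hence
$$\mathbb E|W'\cap\Gamma'|\ge x:=\mu|W\cap\Gamma'|/4\ge1/16 .$$
By concavity, the variable $|W'\cap\Gamma'|-(x/2)\sqrt{|W'|/w}$ has expectation at least $x/2$. It is at most $n$, so it is positive with probability at least $1/(32n)$. In that event
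$$\Phi(W')=\Omega\big(\Phi(W)\,\mu^2t/(qD)\big)=\tilde\Omega\big(\Phi(W)\,\Phi/\lambda\big).\tag{3.6}$$
There will be only $O(L)$ backbone steps in a round, so by repetition we may assume that all of them satisfy (3.6).

*Progress.* Consider the set $W$ produced by the hair step. There are three cases.

(a) $|W|>t$. Then $t^2<qD\le nD^2$, so $\lambda>K^2$. By (3.5), $\Phi(W)\ge\max\{K\Phi,K^2\lambda\}$.

(b) $|W|\le t$ and $\Phi\ge K^2\lambda$. After one backbone step $\Phi(W)=\tilde\Omega(\Phi^2)\ge K\Phi$. Each further step multiplies $\Phi(W)$ by at least $K$. So within $O(L)$ steps we find a cheap set or reach $|W|>t$, again with $\Phi(W)\ge\max\{K\Phi,K^2\lambda\}$.

(c) $|W|\le t$ and $\Phi<K^2\lambda$. By (3.3) this is the first round, and $\lambda>K$. Then $W$ contains $\tilde\Omega(tD/u)=\tilde\Omega(\lambda u)\ge2u$ good items, and Lemma 3.2 finds a cheap set.

If no cheap set has been found, start the next round with the items $W$, the good items $W\cap\Gamma'$, and $D_0=D$. Since $|W|>t$ and $\Phi(W)\ge K^2t/u^2$, we have $|W\cap\Gamma'|\ge Ku$. Thus (3.3) is preserved.

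There are $O(L)$ nested rounds, and each makes polynomially many calls to the next. Each application of Lemma 3.3 turns $\rho$ into $2\rho+O(\log n)$. We therefore find an $\tilde O(1)$-cheap set in polynomial time. □

## 4 Clusters, Cores and Cells

We now construct three decompositions. All of them use the following inequality, valid for $S\subseteq Q\subseteq V$ and any $Z\subseteq V$:
$$c\big(\delta_Q(S)\cap E[Z]\big)\le c(\delta_Q(S))-c(\delta_Q(S\setminus Z))+c(\delta_S(Z)).\tag{4.1}$$
Indeed, a hyperedge of $\delta_Q(S\setminus Z)$ belongs to $\delta_S(Z)$ if it is contained in $S$, and to $\delta_Q(S)\setminus E[Z]$ otherwise.

We also use the fact that the minimum of $c(\delta(S))/\min\{\|S\|,\|V\setminus S\|\}$ can be approximated within $O(\log|V|)$ in randomized polynomial time (see [10]). To do so, one solves the metric relaxation in which each hyperedge pays for its diameter, and takes the best level set of a coordinate of Bourgain's embedding [3].

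The first decomposition is the familiar one by recursive sparse cuts [12], with a local bound on its cost.

**Lemma 4.1.** *Given $\tau>0$, one can partition $V$ into sets, called clusters, such that*

*(a) $c(\delta_Q(X))\ge\tau\min\{\|X\|,\|Q\setminus X\|\}$ for every cluster $Q$ and every $X\subseteq Q$;*

*(b) for every $Z\subseteq V$, the hyperedges that meet $Z$ and lie in no cluster cost $\tilde O\big(c(\delta(Z))+\tau\|Z\|\big)$.*

*Proof.* Start with one cluster. For a suitable $\tau'=O(\tau\log n)$, the sparsest cut algorithm on $H[Q]$ either certifies (a) or finds $S$ with $\|S\|\le\|Q\|/2$ and $c(\delta_Q(S))<\tau'\|S\|$. In the latter case replace $S$ by a subset $X$ of it minimizing $c(\delta_Q(X))-\tau'\|X\|$. This subset still contains a terminal. Split $Q$ into $S$ and $Q\setminus S$, and continue.

Comparing $S$ with $S\setminus Z$ and using (4.1) gives
$$c(\delta_Q(S)\cap E[Z])\le\tau'\|S\cap Z\|+c(\delta_S(Z)).$$
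Each node and each hyperedge lies in $O(\log n)$ of the sets $S$. Summing proves (b) for hyperedges contained in $Z$. The other hyperedges meeting $Z$ belong to $\delta(Z)$. □

From here through Section 6, $Z$ is a fixed set, unknown to the algorithm, with
$$1\le\|Z\|=k\le\alpha^3,\qquad c(\delta(Z))\le1,\qquad p(Z)\le\alpha .\tag{4.2}$$

**Lemma 4.2.** *Given $k$, one can find disjoint sets, called cores, with the following properties. Call a hyperedge outer if it lies in no core, and let $N(X)$ be the set of outer hyperedges meeting $X$.*

*(a) Every core $T$ has $\|T\|\le2k$ and $c(N(T))\le K^2$.*

*(b) Every terminal of $Z$ lies in a core.*

*(c) If $V'$ is the union of the cores, then $c(N(Z\cap V'))\le K$.*

*Proof.* Let $V_0=V$. For $i=0,\dots,\lfloor\log_2k\rfloor$, put $k_i=k/2^i$ and $\tau_i=8/k_i$, and apply Lemma 4.1 to $H[V_i]$ with $\tau_i$. For a cluster $Q$ and $T\subseteq Q$, let $M_Q(T)$ be the set of hyperedges of $H$ that meet $T$ and are not contained in $Q$. If $1\le\|Q\|\le2k_i$, take as a core a set $T\subseteq Q$ minimizing
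$$f(T)=c(\delta_Q(T))+\tau_i\|Q\setminus T\|+\frac{\tau_i\|Q\|}{8K}\,c(M_Q(T)).$$
Remove these cores from $V_i$ to obtain $V_{i+1}$. From $f(T)\le f(\emptyset)=\tau_i\|Q\|$ we get $c(\delta_Q(T))\le16$ and $c(M_Q(T))\le8K$. This proves (a).

Say that a hyperedge of $H[V_i]$ is *broken at level $i$* if it meets two clusters of that level, or belongs to $\delta_Q(T)$ for one of its cores. We prove by induction that $\|Z\cap V_i\|\le k_i$.

Assume this for all levels $j\le i$. For a core $T$ of level $j$, comparison with $T\setminus Z$ and (4.1) give
$$c(\delta_Q(T)\cap E[Z])\le\tau_j\|T\cap Z\|+c(\delta_T(Z)).$$
Together with Lemma 4.1(b), this shows that the hyperedges that meet $Z$ and are broken at some level $j\le i$ cost $\tilde O(1)\le K$ in total.

These hyperedges include $M_Q(Z\cap Q)$ for every cluster $Q$ of level $i$. Indeed, a hyperedge of that set is broken at the last level $j\le i$ at which it is contained in $V_j$.

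Suppose that $Q$ has terminals and $Z$ holds at least half of them. Then $\|Q\|\le2k_i$, and Lemma 4.1(a) gives $f(Z\cap Q)\le2c(\delta_Q(Z))+\tau_i\|Q\|/8$. So the core of $Q$ satisfies
$$\|Q\setminus T\|\le2c(\delta_Q(Z))/\tau_i+\|Z\cap Q\|/4 .$$
Every other cluster has $\|Z\cap Q\|\le c(\delta_Q(Z))/\tau_i$. Summing gives $\|Z\cap V_{i+1}\|\le2/\tau_i+k_i/4=k_i/2$, which completes the induction and proves (b).

Finally, an outer hyperedge meeting $Z\cap T$ belongs to $\delta_Q(T)$ or to $M_Q(Z\cap Q)$. Hence it is broken, and (c) follows. □

Replace $Z$ by $Z\cap V'$ and put $U^*=N(Z)$. From now on we use only
$$\|Z\|=k,\qquad c(U^*)\le K,\qquad\sum_Tc(\delta_T(Z))\le1,\qquad p(Z)\le\alpha .$$
For a subset $Y$ of a core $T$, define its *private cost*
$$g(Y)=c(\delta_T(Y))+p(Y).$$
The hyperedges of $\delta(Y)$ that are not counted in $g(Y)$ all lie in $N(Y)$.

The last decomposition divides the cores into *cells*. A cell is *occupied* if it contains a terminal of $Z$. An occupied cell is *full* if all its terminals lie in $Z$, and *split* otherwise.

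**Lemma 4.3.** *One can partition the cores into cells, and construct an instance on each cell $R$, with functions $\operatorname{cost}_R$ and $\operatorname{val}_R$, such that*

*(a) there are $\tilde O(\alpha)$ split cells;*

*(b) if $t$ cells are occupied, the sums of $g(Z\cap R)$ and of $\operatorname{val}_R(Z\cap R)$ over these cells are $\tilde O(\alpha+t/\alpha)$;*

*(c) $g(Y)\le\operatorname{cost}_R(Y)+1$ for all $Y\subseteq R$.*

*Proof.* We process sets $X$ recursively, starting with the cores. A set with at most one terminal is a cell. Otherwise compute a Gomory–Hu tree of $H[X]$. This is a weighted tree on $X$ in which each edge induces a cut of cost equal to its weight, and the lightest edge on a path gives a minimum cut between the ends of the path. Such a tree can be computed for any symmetric submodular function [11].

Contract the tree edges heavier than $1/\alpha$. In the contracted tree choose a node each of whose branches contains at most half of the terminals of $X$. Shrink each branch that contains terminals to a subset $X'$ with the same terminals and least $c(\delta_X(X'))$. This cost is at most $1/\alpha$. The sets $X'$ are the *children* of $X$ and are processed in turn. The rest of $X$ is a cell $R$.

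The recursion has depth $O(\log n)$, so
$$\sum_Xc(\delta_X(Z))=O(\log n).\tag{4.3}$$
Separating two terminals of $R$ in $H[X]$ costs more than $1/\alpha$. With (4.3), this gives (a).

Let $R$ be an occupied cell arising from a set $X$ in a core $T$. The hyperedges of $\delta_T(Z\cap R)$ are of three kinds.

- Those not contained in $X$ belong to $\delta_{X_1}(X_2)$ for some parent $X_1$ and child $X_2\supseteq X$. They cost $\tilde O(1/\alpha)$ for each cell.
- Those contained in $X$ but not in $Z$ are counted in (4.3).
- The others belong to $\delta_X(X')\cap E[Z]$ for a child $X'$. In all, only $\tilde O(t)$ children contain a terminal of $Z$, and each contributes at most $1/\alpha$. For any other child, $X'\setminus Z$ has the same terminals as $X'$. By (4.1) it contributes at most $c(\delta_{X'}(Z))$, which is counted in (4.3).

Adding $p(Z)\le\alpha$ proves the bound on $g$ in (b).

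The instance on $R$ has a hyperedge $e\cap R$ of cost $c(e)$ for each $e\in E[X]$ meeting $R$. It keeps the terminals and tolls of $R$. In addition, for each such $e\not\subseteq R$, we add $c(e)$ to the toll of one node of $e\cap R$.

If $Y\subseteq R$ and $e\in\delta_X(Y)$, then either $Y$ cuts $e\cap R$ or it pays this extra toll. Hyperedges of the first kind cost at most $1$ in total, so (c) holds. Every extra toll paid by $Z\cap R$ comes from a hyperedge of $\delta_T(Z\cap R)$. Therefore $\operatorname{val}_R(Z\cap R)\le\alpha\,c(\delta_X(Z))+g(Z\cap R)$, which completes (b). □

## 5 Exchanging the Small Parts

A *piece* is a subset of a core. To *buy* a family of disjoint pieces $P$ is to pay the price $c(\bigcup\delta(P))+p(\bigcup P)$. Afterwards each piece can be treated as a separate instance $H[P]$ without tolls. We write $\Pi$ for the union of the pieces bought so far.

**Lemma 5.1.** *(a) Let $t$ and a collection of cells be given. Suppose $t$ of these cells are full and satisfy $\sum g(Z\cap R)\lesssim\alpha$. Then one can find at least $t/4$ cells of the collection, and in each a piece containing all its terminals, at total price $\lesssim\alpha$.*

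*(b) Let $s$, $\mu>0$ and a collection of cores be given. Suppose some of these cores contain at most $s$ terminals of $Z\setminus\Pi$ each, and at least $\mu$ together. Then one can find disjoint pieces in the given cores, avoiding $\Pi$, with at most $2s$ terminals each and at least $\mu/K$ together, at additional price $\lesssim\alpha$.*

*Proof.* (a) Take the cells with terminals as items and the outer hyperedges as elements. Let
$$h_R(U)=\min\{g(Y)+c(N(Y)\setminus U):\ Y\subseteq R,\ \|Y\|=\|R\|\}.$$
The function $c(N(Y)\setminus U)=c(N(Y)\cup U)-c(U)$ is submodular in the pair $(Y,U)$. Hence $h_R$ is submodular, and it is clearly nonincreasing. For a full cell, $h_R(U^*)\le g(Z\cap R)$. Apply Theorem 3.1 after scaling by a fixed power of $K$, and take the minimizing sets $Y$ as pieces.

(b) Let $Z'$ be the part of $Z\setminus\Pi$ in the cores mentioned in the hypothesis, and guess $\mu'=\|Z'\|$. Apply Lemma 4.1 with $\tau=K^3/\mu'$ to $H[T\setminus\Pi]$ for each given core $T$. Take as elements the outer hyperedges and the hyperedges of these hypergraphs that lie in no cluster. Let $N'(Y)$ be the set of elements meeting $Y$. Then $c(N'(Z'))=\tilde O(K^3)$.

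Call a cluster *heavy* if it has terminals and $Z'$ holds at least half of them. Heavy clusters have at most $2s$ terminals each. Together they contain at least $\mu'-1/\tau\ge\mu'/2$ terminals of $Z'$. Guess a dyadic class of sizes whose heavy clusters contain $\tilde\Omega(\mu')$ terminals, and guess their number $t$.

The items are all clusters in that size class with at most $2s$ terminals. Their penalties are
$$h_Q(U)=\min_{Y\subseteq Q}\Big(c(\delta_Q(Y))+p(Y)+c(N'(Y)\setminus U)+\frac{K^6\alpha}{\mu'}\|Q\setminus Y\|\Big).$$
By Lemma 4.1(a), the penalties of the heavy clusters at $N'(Z')$ sum to at most $1+\alpha+K^3\alpha$. After scaling, Theorem 3.1 gives at least $t/4$ clusters with total cost and penalty $\tilde O(K^5\alpha)$.

These clusters contain $\tilde\Omega(\mu')$ terminals. The minimizing sets $Y$ omit only $\tilde O(\mu'/K)$ of them, and we take these sets as pieces. Any hyperedge of $\delta(Y)$ not accounted for above meets $\Pi$, and has already been paid for. □

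The arithmetic of the exchange is contained in the next lemma. Its pigeonhole step is classical (see [9]).

**Lemma 5.2.** *Let $\sigma,s$ be positive integers and let $\chi\in\{1,-1\}$. Consider three lists of integers:*

- *at most $n$ numbers $z_i\in[1,s]$, with sum at most $\mu$;*
- *numbers $a_i\in[1,2s]$, with sum at least $\mu+\sqrt K\sigma s$;*
- *numbers $d_i\in[1,\sigma]$, with sum at least $\sqrt K\sigma s$.*

*There are sublists satisfying $\sum z_i=\sum a_i+\chi\sum d_i$, the first of which omits fewer than $2\sigma$ of the $z_i$.*

*Proof.* While at least $2\sigma$ of the $z_i$ are unused, carry out the following phase. Divide them into $2\sigma$ blocks whose cardinalities differ by at most one. For each block reserve unused numbers $a_i$ so that its *gap* $\chi(\sum z_i-\sum a_i)$ lies in $[1,2s]$. This is done by adding the $a_i$ one at a time.

Take any $\sigma$ blocks, and let $0=x_0<\dots<x_\sigma$ be the prefix sums of their gaps. Let $x_j'$ be the least prefix sum of the unused $d_i$ that is at least $x_j$. The $\sigma+1$ numbers $x_j'-x_j$ lie in $[0,\sigma-1]$, so two of them are equal. Thus the gaps of a nonempty set of blocks add up to a sum of unused $d_i$. Put these blocks, their reserved $a_i$, and these $d_i$ into the sublists. Repeat until fewer than $\sigma$ blocks remain, and release their reservations.

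Each phase uses at least a third of the remaining $z_i$, so there are $O(\log n)$ phases. All gaps together amount to $O(\sigma s\log n)$. Hence neither of the other two lists runs out. □

Call a cell *small* if it has at most $\alpha$ terminals, and *large* otherwise. A *piece total* is a sum that contains, for each bought piece $P$, one of the three numbers $0$, $\|Z\cap P\|$, $\|P\|$.

**Proposition 5.3.** *For one of polynomially many guesses, we can buy pieces at total price $\lesssim\alpha$ so that one of the following holds.*

*(I) The number $k$ equals a piece total plus the sum of $\|(Z\cap T)\setminus\Pi\|$ over $\lesssim\alpha$ cores $T$.*

*(II) There are $\lesssim\alpha^2$ occupied cells. Each piece lies in a small cell and contains all its terminals. The number $k$ equals a piece total, plus the sum of $\|R\|$ over all full large cells, plus the sum of $\|Z\cap R\|$ over $\lesssim\alpha$ further occupied cells that contain no piece.*

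*Proof.* Let $t_0$ be the number of full small cells. There are at most $k/\alpha\le\alpha^2$ full large cells, so $t_0+O(\alpha^2)$ cells are occupied. If $t_0<K^2\alpha$, then (II) holds with no pieces. Otherwise we guess which of two cases occurs.

*Case I: $t_0\ge K^2\alpha^2$.* Let the *parts* be the cores, and put $s_0=\alpha^2$. Declare *fixed* the cores containing more than $s_0$ terminals of $Z$. There are at most $\alpha$ of them.

*Case II: $K^2\alpha\le t_0<K^2\alpha^2$.* Let the parts be the small cells, and put $s_0=\alpha$. Declare fixed those that are split.

Parts that are not fixed are *loose*. This distinction is used only in the analysis.

*Pieces for adjusting the total.* Some dyadic class $(\sigma/2,\sigma]$ with $\sigma\le\alpha$ contains the sizes of $\tilde\Omega(t_0)$ full cells. Since $t_0\ge K^2s_0$, we can consider the $16Ks_0$ of these with least $g(Z\cap R)$. By Lemma 4.3(b) their private costs sum to
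$$\tilde O\big((Ks_0/t_0)(\alpha+t_0/\alpha)\big)\lesssim\alpha .$$
Guess $\sigma$, apply Lemma 5.1(a) to the cells in this size class, and buy the resulting pieces. They have at most $\sigma$ terminals each and at least $2K\sigma s_0$ together.

If the numbers $\|P\setminus Z\|$ sum to at least $K\sigma s_0$, let the $d_i$ be their positive values and put $\chi=1$. Otherwise let the $d_i$ be the positive values of $\|P\cap Z\|$ and put $\chi=-1$. In either case $\sum d_i\ge K\sigma s_0$.

*Rounds.* We maintain a bound $s$, initially $s_0$, on the number of terminals of $Z\setminus\Pi$ in each loose part. At the start of a round we guess the total number $\mu$ of these terminals. If $\mu=0$, we stop.

If $\mu\le\alpha s$, fix the at most $K\alpha$ loose parts with more than $s/K$ such terminals. Replace $s$ by $s/K$ and end the round.

Suppose now that $\mu>\alpha s$. During the round we *mark* some parts, starting with none. A *search* looks for new disjoint pieces in unmarked parts, with at most $2s$ terminals each and at least $\mu/K^2$ together, at price $\lesssim\alpha$. By Lemma 5.1 it succeeds whenever the unmarked loose parts contain at least $\mu/K$ terminals of $Z$ outside the pieces already held. In Case I this is part (b) of the lemma. In Case II we apply part (a) to each dyadic class of unmarked cells that contain no piece and have at most $s$ terminals. The hypothesis on private costs then follows from Lemma 4.3(b).

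A *batch* consists of up to $K^3$ successive searches, each treating the pieces of the earlier ones as bought. It ends at the first failure. If there is no failure, the batch is *complete* and has at least $K\mu$ terminals. In that event, classify the parts dyadically by the number of batch terminals they contain, and let $\mathcal G$ be the class containing the most batch terminals.

If the batch is complete and at least half of the parts in $\mathcal G$ are fixed, mark all of $\mathcal G$, discard the batch, and form a new one. The algorithm cannot test this condition, but it needs only to guess how many batches to discard. Successive classes $\mathcal G$ are disjoint, so the marked parts number at most twice the fixed ones. Buy the first batch that is not discarded.

If this batch is incomplete, fix all marked parts and end the round. Since a search failed, $\mu$ has dropped by a factor of at least $K$.

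If it is complete, more than half of the parts in $\mathcal G$ are loose. These contain $\tilde\Omega(K\mu)$ batch terminals, of which at most $\mu$ lie in $Z$. Let the $a_i$ be the positive values of $\|P\setminus Z\|$ for the pieces of the batch. Let the $z_i$ be the positive numbers of terminals of $Z\setminus\Pi$ in the loose parts. Since $\mu>\sigma s$, Lemma 5.2 applies.

In the count of the terminals of $Z$, drop the chosen $z_i$. For each chosen $a_i$, replace $\|Z\cap P\|$ by $\|P\|$. For each chosen $d_i$, replace $\|Z\cap P\|$ by $\|P\|$ if $\chi=1$, and by $0$ if $\chi=-1$. The total remains $k$. Fix the fewer than $2\alpha$ parts whose $z_i$ were not chosen, and stop.

Every round but the last divides $s$ or $\mu$ by at least $K$, so there are $O(L)$ rounds. A round at most triples the number of fixed parts, or adds at most $K\alpha$ to it. Thus the final number of fixed parts and the total price are both $\lesssim\alpha$. Outside the bought pieces, loose parts no longer contribute to the count. This gives (I) in Case I. In Case II it gives (II), once the split large cells are included among the further cells. □

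## 6 Grouping the Large Cells

In alternative (II) there may be too many full large cells to pay for their outer hyperedges separately. We first choose a definite subset of each large cell. Let $Y_R$ minimize
$$g(Y)+c(N(Y))/\alpha$$
over the sets $Y\subseteq R$ that contain all terminals of $R$.

**Lemma 6.1.** *In alternative (II), summing over the full large cells,*
$$\sum g(Y_R)\lesssim\alpha,\qquad\sum c(N(Y_R)\setminus U^*)\le\alpha .$$

*Proof.* Comparison with $Z\cap R$ gives $g(Y_R)\le g(Z\cap R)+K/\alpha$. There are at most $\alpha^2$ terms, so the first bound follows from Lemma 4.3(b).

Next, $g(Y_R\cap Z)\le g(Y_R)+c(\delta_R(Z))$ and $N(Y_R\cap Z)\subseteq N(Y_R)\cap U^*$. Comparison with $Y_R\cap Z$ therefore gives $c(N(Y_R)\setminus U^*)\le\alpha\,c(\delta_R(Z))$. Summing yields the second bound. □

The next lemma shows that, apart from one advance payment, it is enough to share costs within disjoint groups. It combines sorting with Broder's min-hashing [4]. The cube-root balance in its proof is related to the one found for Red-Blue Set Cover in [7].

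**Lemma 6.2.** *Let at most $\alpha^3$ sets $S_y$ be given, each of cost at most $1$. One can construct a set $F$ of cost $\tilde O(\alpha)$ and a random partition of the indices into groups $J$, each with a set $F_J$, having the following property. For any set $O$ of indices and any $U$ with $c(U)\le1$ and $\sum_{y\in O}c(S_y\setminus U)\le\alpha$, the expectation of*
$$\sum_J\ \min_{F'\in\{\emptyset,F_J\}}\Big(c(F')+\sum_{y\in O\cap J}c\big(S_y\setminus(F\cup F')\big)\Big)\tag{6.1}$$
*is $\tilde O(\alpha)$.*

*Proof.* Sort the sets with $q=\alpha^3$ and budget $\alpha$, for $D=1,1/2,\dots,\alpha^{-2}$. Let $F$ be the set of all freed elements. The sets left over have remaining cost at most $\alpha$ in total. They form one group, with $F_J=\emptyset$.

Consider a class $D$. Let $S_y'$ consist of the elements of $S_y$ that have positive cost at stage $D$. Give each element $e$ an independent exponential clock of rate $c(e)$. Label $y$ by the element of $S_y'$ whose clock rings first, and group the indices of the class by label.

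By (3.1), a group has at most $\alpha^2D$ members. Let $F_J$ consist of the elements lying in $S_y'$ for more than $\alpha D$ members $y$ of $J$. Then
$$c(F_J)\le\alpha^2D\cdot D/(\alpha D)=\alpha D .$$

To bound (6.1), choose $F'=F_J$ when the label of $J$ lies in $U$ and rings by time $\theta=2\ln n/D$. The expected number of these groups is at most $\theta$. Each contributes at most
$$\alpha D+\alpha D\,c(U)+\sum_{y\in O\cap J}c(S_y\setminus U).$$
Their expected total is $O(\alpha\log n)$.

For all other groups choose $F'=\emptyset$. An index $y$ falls in such a group with probability at most $2c(S_y\setminus U)/D+1/n$, and then contributes at most $D$. The expected total is at most $2\alpha+1$. Summing over the $O(\log n)$ classes proves the lemma. □

## 7 The Algorithm

We use the following form of the knapsack recursion. Suppose several disjoint sets each have a list of options, and each option has a terminal count and a price. Then one can choose an option for each set, with a prescribed total count and least total price, in polynomial time.

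In both propositions below, $Z$ minimizes $\operatorname{val}$ among the sets with $k$ terminals. By guessing a power of two and scaling, we may assume that $\alpha/2<\operatorname{val}(Z)\le\alpha$. If $\operatorname{val}(Z)=0$, we instead scale until every positive cost or toll exceeds the bound proved for the output, which forces an output of cost zero.

**Proposition 7.1.** *Let $m\le\alpha^3$. Suppose all targets can be $\Lambda$-solved in instances with at most $2m$ terminals. Then every target $k\le m$ can be $\Lambda'$-solved in any instance, where $\Lambda'\lesssim\Lambda$.*

*Proof.* The case $k=0$ is trivial, so assume (4.2). Construct the cores and cells, and apply Proposition 5.3.

For each bought piece $P$, $\Lambda$-solve every target in $H[P]$ without tolls. These solutions, priced at their costs, are the options for $P$. Any piece total can then be realized at price at most $\Lambda\alpha\sum_Pc(\delta_P(Z))\le\Lambda\alpha$.

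In alternative (I), $\Lambda$-solve every target in $H[T\setminus\Pi]$ for each core $T$. Price each solution at its cost plus $c(N(T))$, and also allow the empty set at price zero. The representation of $k$ in (I) uses $\lesssim\alpha$ cores, each with $c(N(T))\le K^2$. The values of the corresponding parts of $Z$ sum to $O(\alpha)$. So the knapsack recursion reaches $k$ at price $\lesssim\Lambda\alpha$.

In alternative (II), there are at most $n/\alpha=\alpha^3$ large cells. Apply Lemma 6.2 to their sets $N(Y_R)$, with costs divided by $K^2$, and pay for $F$. Each cell $R$ that contains no piece has the following options:

- the empty set, at price zero;
- for each target, a set $Y$ that $\Lambda$-solves it in the instance of Lemma 4.3, at price $g(Y)+c(N(R))$;
- if $R$ is large, the set $Y_R$, at price $g(Y_R)+c(N(Y_R)\setminus(F\cup F'))$.

Here $F'\in\{\emptyset,F_J\}$ is chosen and paid for once for the group $J$ of $R$. Run the knapsack recursion inside each group for both choices of $F'$. Then run it across the groups, the other cells and the pieces.

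Consider the representation of $k$ in (II). Use the third option for the full large cells. By Lemmas 6.1 and 6.2, their expected total price is $\lesssim\alpha$. Use the second option for the $\lesssim\alpha$ further cells. By Lemmas 4.2(a) and 4.3, their total price is $\lesssim\Lambda\alpha$. By Markov's inequality, with probability at least $1/2$ the recursion reaches $k$ at price $\lesssim\Lambda\alpha$.

In either alternative, let $X$ be the union of the chosen sets. They are disjoint, so $\|X\|=k$. Every hyperedge of $\delta(X)$ is cut by one of them. All such hyperedges, and all tolls of $X$, are covered by the prices of the options, the pieces and $F$. Hence $\operatorname{cost}(X)\lesssim\Lambda\alpha$. □

**Proposition 7.2.** *Let $\nu\le n$ and $m=\nu/\alpha$. Suppose every target $k\le m$ can be $\Lambda$-solved in any instance. Then all targets can be $\tilde O(\Lambda)$-solved in instances with at most $\nu$ terminals.*

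*Proof.* Apply Lemma 4.1 with $\tau=2/m$. By part (b), applied to the whole node set, the hyperedges between clusters cost $\tilde O(\alpha)$. We pay for them. For a cluster $Q$ put
$$v_Q=c(\delta_Q(Z))+p(Z\cap Q)/\alpha,$$
so that $\sum_Qv_Q\le1$. We list polynomially many options for $Q$, one of which has $\|Z\cap Q\|$ terminals and cost $O(\Lambda\alpha v_Q)$ in $H[Q]$. The knapsack recursion then finishes the proof.

First list $\Lambda$-solutions of all targets up to $m$ in $H[Q]$. These suffice if $Z$ holds at most half of the terminals of $Q$, since then $\|Z\cap Q\|\le1/\tau\le m$.

Otherwise $\tau\|Q\setminus Z\|\le v_Q$. Let $S\subseteq Q$ minimize
$$c(\delta_Q(S))+p(S)/\alpha+\tau\|Q\setminus S\| .$$
Comparison with $Z\cap Q$ shows that the minimum is at most $2v_Q$. Thus $c(\delta_Q(S))+p(S)\le2\alpha v_Q$ and $\|Q\setminus S\|\le m$.

For all targets up to $m$, compute $\Lambda$-solutions $X_1$ in $H[Q\setminus S]$, and $\Lambda$-solutions $X_2$ in $H[S]$ without tolls. List all sets $X_1\cup(S\setminus X_2)$. The targets $\|(Z\cap Q)\setminus S\|$ and $\|S\setminus Z\|$ are both at most $m$, and they give the required option. □

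*Proof of Theorem 2.1.* Together, Propositions 7.1 and 7.2 pass from instances with at most $2\nu/\alpha$ terminals to instances with at most $\nu$ terminals. They multiply the ratio by a fixed power of $K$ and make polynomially many recursive calls. The parameters $n$, $\alpha$ and $K$ stay the same in all calls, and the number of nodes never increases.

Since $n(2/\alpha)^5<1$, five such steps reach instances without terminals, where the empty set is optimal. So every target can be $K^C$-solved in polynomial time, for an absolute constant $C$. As $K=n^{1/(4L)}$, it remains to choose $L\ge C/(4\varepsilon)$. □

## 8 A Conditional Lower Bound

The Hypergraph Dense versus Random conjecture [6] implies the following. For every $\varepsilon>0$ there is a constant $r$ such that Minimum $k$-Union on $m$ sets of size $r$ has no polynomial-time $O(m^{1/4-\varepsilon})$ approximation. The consequence for hypergraph bisection is proved in [14]. For completeness we give the corresponding reduction to the VSP, which is of the type used in [10, 14].

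**Proposition 8.1.** *Fix $0<\beta<1$, $\theta>0$ and $r\ge1$. An $O(n^\theta)$ approximation for the VSP with nonnegative costs and $b=\lfloor\beta n\rfloor$ yields an $O(m^\theta)$ approximation for Minimum $k$-Union on $m$ sets of size $r$.*

*Proof.* Take the incidence graph of sets and elements, and add a root adjacent to every element. Choose $n=O(m)$ so that $b>(r+1)m$ and $n-b\ge m$. Attach leaves to the root until there are $b+k$ vertices. Give the elements cost $1$ and all other vertices a prohibitive cost. Then attach $n-b-k$ further leaves of cost zero.

Any $k$ sets can serve as the shore $A$, with their union and the free leaves as the separator. Conversely, consider a feasible separator of cost $z$ that contains no prohibitive vertex, and let the root lie in $B$. At least $k$ of the first $b+k$ vertices lie outside $B$. Each of them is either an element in the separator, or a set whose elements all lie in the separator. So at least $k-z$ sets have a union of size at most $z$. Adding at most $z$ arbitrary sets gives $k$ sets whose union has size at most $(r+1)z$. □

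## 9 Concluding Remarks

We have shown that the vertex separator problem and minimum hypergraph bisection, with nonnegative costs and no relaxation of the size constraints, admit randomized $O(n^{1/4+\varepsilon})$ approximations. If the Hypergraph Dense versus Random conjecture holds for randomized algorithms, this determines the best exponent for both problems. In particular, exact bisection then has the same exponent as the classical bound $b=\lfloor2n/3\rfloor$.

The degree of the running time grows as $\varepsilon$ decreases, so the algorithm is not a practical substitute for branch-and-cut. We leave open whether it can be derandomized, and whether the factor $n^\varepsilon$ can be replaced by a polylogarithmic one.
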